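\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Adam}{\texttt{Adam}\xspace}
\newcommand{\AdamMCMC}{\texttt{AdamMCMC}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\acc}{\mathfrak{a}}
\newcommand{\Oac}{\Omega_{\mathrm{ac}}}
\renewcommand{\theta}{\vartheta}
\allowdisplaybreaks

\title{\AdamMCMC with Minibatch Momenta:\\ An Entropy Threshold for Exact Metropolis-Hastings Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
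Samplers built around an optimizer are attractive for Bayesian deep learning because they reuse the training loop.
\AdamMCMC is known to preserve the Gibbs posterior when Gaussian noise, meant to represent minibatch noise, is added to its momenta.
We study how far this guarantee extends to the minibatch noise itself.
Consider $P$ parameters, independent batches of $b$ out of $n$ data points, momentum parameters $\beta_1,\beta_2$, and smooth losses that satisfy a non-degeneracy condition.
Call a correction exact if, like the Gaussian one, it preserves the same joint law of parameters and momenta for all proposal densities.
We prove that for $\binom nb(\beta_1\beta_2)^P<1$ every exact correction rejects almost surely in equilibrium.
This bound is sharp when $\beta_1\le\beta_2$, $\beta_1$ is rational, $n\ge\max\{2P+2,10^6\}$ and $5\le b\le n/(150\log n)$: for generic gradients, the reverse inequality yields an exact correction with positive acceptance rate.
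For linear regression with generic data in this range, the best possible acceptance rate jumps from $0$ to $1$ at the threshold.
\end{abstract}

\section{Introduction}

Markov Chain Monte Carlo (MCMC) methods quantify the uncertainty of a fitted model by sampling its parameters from a posterior distribution.
On large datasets, the gradients that guide the chain are computed from minibatches \citep{welling2011}.
In the analysis of such chains, the resulting error is commonly modeled as Gaussian \citep{chen2014}.

The \AdamMCMC algorithm of \citet{bieringer2023} draws its proposals around an \Adam step \citep{kingma2015} and applies a Metropolis-Hastings (M-H) test.
Their Theorem~1 gives a correction term for this test under which one explicit joint law of parameters and momenta is invariant for every proposal density.
The parameter marginal of this law is the Gibbs posterior.
The theorem requires Gaussian noise in the momentum update.
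The implementation adds no such noise, and the authors motivate it by the error of the stochastic gradient.
This raises the question whether the theorem holds, with a suitable correction term, for the noise that minibatches really produce.

Other gaps between stochastic gradient samplers and their idealizations are known.
\Citet{rensmeyer2024} show that several unadjusted samplers with adaptive preconditioning have the wrong limit distribution.
Closest in spirit to our work, \citet{garriga2021} observe that stochastic gradient Hamiltonian Monte Carlo has M-H acceptance probability zero, because its integrator cannot be run backwards.
The obstruction we find does not involve reversibility, holds for every acceptance rule, and disappears at a threshold.

Its source is that a momentum built from finitely many possible batches has a self-affine distribution.
\Citet{camuto2021} use this point of view for stochastic optimizers and bound the dimension of their stationary laws through the entropy of the batches.
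Showing that a self-affine measure has a density is harder.
This has been done, for example, for almost every contraction ratio on the line \citep{solomyak1995}, for almost every choice of translations when the contractions have norm below $1/2$ \citep{jordan2007}, and for separated, irreducible systems of similarities whose entropy exceeds the contraction rate by a large factor \citep{kittle2024}.
These results do not cover \Adam.
Its contraction is fixed, diagonal and close to the identity.
Moreover, its $\binom nb$ translations are far from free, since they are linear and quadratic functions of only $n$ gradients.

Our contributions are the following.
\begin{itemize}
\item For smooth non-degenerate losses, we prove that the invariance theorem extends to minibatch momenta with a non-zero acceptance rate if and only if, on a set of parameters of positive measure, the stationary law of the momenta at a fixed parameter has a density. This gives the lower bound
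\begin{equation}\label{eq:threshold}
\log\binom nb\ \ge\ P\log\frac1{\beta_1\beta_2}
\end{equation}
on the entropy of one batch. A sufficiently small amount of added noise does not restore a useful acceptance rate.
\item We prove that strict inequality in \eqref{eq:threshold} is sufficient for almost every matrix of gradients, provided that $\beta_1\le\beta_2$, $\beta_1$ is rational and the sizes lie in the range \eqref{eq:range} below. This range contains the values of $n$, $b$ and $P$ used by \citet{bieringer2023}. Their choice $\beta_1=\beta_2=0.99$ violates \eqref{eq:threshold}.
\end{itemize}

Section~\ref{sec:setting} describes the chain and defines exactness.
The results are stated in Section~\ref{sec:results} and proved in Appendix~\ref{sec:proofs}.
Section~\ref{sec:example} applies them to linear regression, and Section~\ref{sec:conc} discusses their scope.

\section{\AdamMCMC with Minibatch Momenta}\label{sec:setting}

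Let $\Omega\subset\R^P$ be open and bounded, and let the losses $\ell_1,\dots,\ell_n\in C^2(\Omega)$ of the data points be bounded with bounded gradients.
With $L_n=\frac1n\sum_i\ell_i$ and $\lambda>0$, the \emph{Gibbs posterior} $\Pi$ has density $p_\lambda\propto e^{-\lambda L_n}\1_\Omega$.
A \emph{batch} is a set $B\subset\{1,\dots,n\}$ with $b$ elements, so there are $N=\binom nb$ batches.
For $\beta_1,\beta_2\in(0,1)$ we write
\[
g_B=\frac1b\sum_{i\in B}\nabla\ell_i,\qquad G_B=(g_B,g_B^2)\colon\Omega\to\R^{2P},\qquad S=\operatorname{diag}(\beta_1I_P,\beta_2I_P),
\]
where the square is taken entrywise.

The state of the chain is $(\theta,m)$ with momenta $m=(m_1,m_2)\in\R^{2P}$.
An iteration has two parts.
The \emph{momentum step} draws a new uniform batch $B$ and sets
\begin{equation}\label{eq:momentum}
m\leftarrow Sm+(I-S)G_B(\theta).
\end{equation}
The \emph{parameter step} keeps $m$, draws $\tau$ from a Lebesgue density $q(\cdot|\theta,m)$, and replaces $\theta$ by $\tau$ with a probability $\alpha(\tau|\theta,m)$ that vanishes for $\tau\notin\Omega$.
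In \AdamMCMC, $q$ is the prolate normal density with mean $\theta-u$ and covariance $\sigma^2I_P+\sigma_\nabla^2uu^\top$, where $u$ is the \Adam update computed from $m$.
The acceptance probability is
\begin{equation}\label{eq:alpha}
\alpha(\tau|\theta,m)=1\wedge\Big(\frac{p_\lambda(\tau)\,q(\theta|\tau,m)}{p_\lambda(\theta)\,q(\tau|\theta,m)}\,C(\theta,\tau,m)\Big)
\end{equation}
with a \emph{correction term} $C$.
Invariance concerns one iteration at a time, so we suppress the dependence of $u$ on the iteration number.

\Citet{bieringer2023} analyze \eqref{eq:momentum} with the full gradient and with independent $\mathcal N(0,\rho_l^2I_P)$ noise added to $m_l$.
For fixed $\theta$ the momenta then have a Gaussian stationary density $f_\theta$.
Their Theorem~1 states that the choice $C=f_\tau(m)/f_\theta(m)$ makes $p_\lambda(\theta)f_\theta(m)$ invariant for every $q$.

For the update \eqref{eq:momentum} itself, the unique stationary law at fixed $\theta$ is the law $\nu_\theta$ of
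\begin{equation}\label{eq:X}
X_\theta=(I-S)\sum_{j\ge0}S^jG_{B_j}(\theta),\qquad B_0,B_1,\dots\text{ independent uniform batches}.
\end{equation}
Suppose that one law with $\theta$-marginal $\Pi$ is invariant for every $q$.
A proposal supported outside $\Omega$ is always rejected, so this law is invariant under the momentum step alone.
It therefore equals
\[
F(\dd\theta,\dd m)=\Pi(\dd\theta)\,\nu_\theta(\dd m).
\]
Thus any extension of the invariance theorem has to preserve $F$.
We call a measurable pair $(q,\alpha)$ \emph{exact} if $F$ is invariant for the resulting chain, whether or not $\alpha$ has the form \eqref{eq:alpha}.
Rejecting every proposal is exact, so the quantity of interest is the \emph{best acceptance rate}
\[
\acc=\sup_{(q,\alpha)\text{ exact}}\ \iint q(\tau|\theta,m)\,\alpha(\tau|\theta,m)\,\dd\tau\,F(\dd\theta,\dd m).
\]

\section{Limits of Exact Correction}\label{sec:results}

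Accepted proposals feed continuous randomness into the momenta and tend to smooth their distribution.
Exactness, however, demands that the momenta be distributed as if the current parameter had never moved.
These two requirements conflict unless $\nu_\theta$ already has a density.

\subsection{A Lower Bound on the Batch Entropy}

The smoothing acts in the directions in which the momenta respond to the parameter.
Let $V_\theta\subset\R^{2P}$ be the smallest $S$-invariant subspace that contains the ranges of all Jacobians $DG_B(\theta)$.
We call the losses \emph{non-degenerate} if $V_\theta=\R^{2P}$ for almost every $\theta$.
Let $\Oac$ be the set of $\theta$ for which $\nu_\theta$ has a Lebesgue density $f_\theta$, and put $f_\theta=0$ for $\theta\notin\Oac$.

\begin{thm}\label{thm:criterion}
The correction term $C=f_\tau(m)/f_\theta(m)$, set to $0$ where $f_\theta(m)=0$, makes \eqref{eq:alpha} exact for every $q$.
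Its acceptance rate is positive if $q>0$ and $\Pi(\Oac)>0$, and we have $\acc\ge\Pi(\Oac)$.
If the losses are non-degenerate, then
\[
\acc=\Pi(\Oac).
\]
\end{thm}

The substance of the theorem is the upper bound on $\acc$.
An M-H test compares $\nu_\tau$ with $\nu_\theta$ and never with Lebesgue measure, so the lack of a density is not in itself an obstruction.
For affine losses, for instance, $\nu_\theta$ does not depend on $\theta$ and $C=1$ is exact.
In that case $V_\theta=\{0\}$.
The next result allows any amount of such degeneracy.

\begin{thm}\label{thm:lower}
Suppose that
\begin{equation}\label{eq:sub}
N\det\big(S|_{V_\theta}\big)<1\qquad\text{for almost every }\theta\in\Omega.
\end{equation}
For non-degenerate losses this reads $N(\beta_1\beta_2)^P<1$.
Then the following holds.
\begin{enumerate}
\item[(i)] $\acc=0$.
\item[(ii)] Let $C\colon\Omega^2\times\R^{2P}\to[0,\infty)$ be continuous. Suppose that for every $q$ the chain with acceptance probability \eqref{eq:alpha} has an invariant law with $\theta$-marginal $\Pi$, which may depend on $q$. Then $C(\theta,\cdot,m)=0$ for $F$-almost every $(\theta,m)$.
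\end{enumerate}
\end{thm}

By part (ii), no positive continuous correction term works for all proposals, even if only the marginal is required to be correct.
For $\beta_1=\beta_2=\beta$, condition \eqref{eq:sub} says that $\dim V_\theta>\log N/\log(1/\beta)$.

\subsection{Sharpness}

The law $\nu_\theta$ depends on the losses only through the matrix $\Gamma(\theta)=(\nabla\ell_1(\theta),\dots,\nabla\ell_n(\theta))\in\R^{P\times n}$.
We assume
\begin{equation}\label{eq:range}
\beta_1\in\mathbb Q,\qquad\beta_1\le\beta_2,\qquad n\ge\max\{2P+2,10^6\},\qquad5\le b\le\frac n{150\log n}.
\end{equation}

\begin{thm}\label{thm:sharp}
Assume \eqref{eq:range} and $N(\beta_1\beta_2)^P>1$.
Then there is a Lebesgue null set in $\R^{P\times n}$ such that $\nu_\theta$ has a density whenever $\Gamma(\theta)$ lies outside it.
In particular, if the data are random and $\Gamma(\theta)$ has a Lebesgue density for each $\theta$, then almost surely $\Pi(\Oac)=\acc=1$.
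\end{thm}

Together with Theorem~\ref{thm:criterion}, this extends the invariance theorem to minibatch momenta without added noise, with a positive acceptance rate for the prolate proposal.
The numerical constants in \eqref{eq:range} are not optimized.
Some lower bound on $n$ is needed, because for $n\le P$ the first momentum lies in an affine hyperplane.

\subsection{Added Noise}

One might suspect that Theorem~\ref{thm:lower} is an effect of infinite precision that any perturbation removes.
To examine this, add independent $\mathcal N(0,\rho_l^2I_P)$ noise to $m_l$ in \eqref{eq:momentum}.
Then $F$ is replaced by the law $F^\rho$ obtained by adding independent $\mathcal N(0,\rho_l^2(1-\beta_l^2)^{-1}I_P)$ noise to $m_l$.
Let $\acc_{\rho,\sigma}$ be the best acceptance rate among pairs that preserve $F^\rho$ and satisfy $q\le(2\pi\sigma^2)^{-P/2}$.
The prolate proposal satisfies this bound for every learning rate and every $\sigma_\nabla$.

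\begin{thm}\label{thm:noise}
Fix $\sigma>0$.
\begin{enumerate}
\item[(i)] Under \eqref{eq:sub}, $\acc_{\rho,\sigma}\to0$ as $\rho_1,\rho_2\to0$.
\item[(ii)] Let $\Omega$ be convex, let every batch loss $\frac1b\sum_{i\in B}\ell_i$ be $\kappa$-strongly convex, and let $|g_B|\le\bar g\sqrt P$ for all $B$. Put $D=\log N/\log(1/\beta_1)$ and $s=\rho_1(1-\beta_1^2)^{-1/2}$. If $0<s\le\bar g/2$, then
\[
\acc_{\rho,\sigma}\le e^{-P/2}+N\Big(\frac{\bar g}s\Big)^D\Big(\frac{10s}{\kappa\sigma}\Big)^P.
\]
\end{enumerate}
\end{thm}

For example, if in addition $D\le P/2$ and $s\le(\kappa\sigma)^2/(400\bar g)$, the bound in (ii) is at most $e^{-P/2}+N2^{-P}$.

\section{Example: Linear Regression}\label{sec:example}

Both sides of the threshold occur in the simplest regression model.

\begin{cor}\label{cor:regression}
Let $\ell_i(\theta)=\frac12(x_i^\top\theta-y_i)^2$, where the pairs $(x_i,y_i)$ are independent and have Lebesgue densities on $\R^{P+1}$.
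Under \eqref{eq:range}, almost surely
\[
\acc=\begin{cases}0&\text{if }\binom nb(\beta_1\beta_2)^P<1,\\[2pt]1&\text{if }\binom nb(\beta_1\beta_2)^P>1.\end{cases}
\]
\end{cor}

In the Gaussian model with $\rho_1,\rho_2>0$ the momenta always have a density, so that model shows no such transition.

The experiment of \citet{bieringer2023} has $n=1.2\cdot10^6$, $b=512$ and $P=366160$.
These sizes satisfy \eqref{eq:range}, and $\log N\approx4481$.
For $\beta_1=\beta_2$ the critical value is
\[
N^{-1/(2P)}\approx0.9939.
\]
A regression problem of this size thus has $\acc=0$ at their value $0.99$ and $\acc=1$ at $0.995$.
With the usual \Adam parameters $(0.9,0.999)$, the bound \eqref{eq:threshold} requires batches of more than $6000$ points.
For their neural network these figures only indicate the scale.
We have not verified \eqref{eq:sub} for it, and its dropout layer is a source of randomness that \eqref{eq:momentum} does not contain.

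\section{Conclusion}\label{sec:conc}

For smooth non-degenerate losses, minibatch noise can take the place of Gaussian noise in the invariance theorem for \AdamMCMC only if the entropy of one batch makes up for the volume contraction of the momentum update.
In the range \eqref{eq:range} and for generic gradients, any excess of entropy suffices.

The lower bound concerns chains whose parameter step leaves the momenta unchanged, as in \AdamMCMC.
It does not apply to schemes that recompute the momenta at the proposed point, and it does not measure the bias of the uncorrected chain.
Above the threshold we prove that an exact correction exists, but give neither an efficient way to evaluate it nor a convergence rate.
The case of equality in \eqref{eq:threshold} is not treated.

\appendix
\section{Proofs}\label{sec:proofs}

Let $\pr_\theta$ be the orthogonal projection onto $V_\theta$.
Call $\theta$ \emph{thin} if the law of $\pr_\theta X_\theta$ is singular with respect to Lebesgue measure on $V_\theta$.
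Apart from Theorem~\ref{thm:noise}(ii), all negative results rest on the following lemma.
It is a nonlinear relative of the classical fact that a measure whose translates vary continuously in total variation has a density \citep{plessner1929}.

\begin{lem}\label{lem:singular}
Let $\Omega'\subset\Omega$ be a Borel set of thin points and let $\eta$ be any probability measure on $\R^{2P}$.
Then the restriction of $F$ to $\Omega'\times\R^{2P}$ is singular with respect to $\Leb\otimes\eta$.
\end{lem}

\subsection{Proof of Lemma~\ref{lem:singular}}

Suppose not.
Then the restriction dominates a non-zero measure $\psi\cdot(\Pi\otimes\eta)$.
Testing on a countable generating algebra gives $\psi(\theta,\cdot)\eta\le\nu_\theta$ for almost every $\theta$.
Hence there is a set $U\subset\Omega'$ of positive measure on which $\nu_\theta$ and $\eta$ are not mutually singular.
Put $r=2N$ and fix $\varepsilon>0$ with $4r\varepsilon<N^{-r}$.

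\emph{Step 1:} We find many parameters whose momentum laws are close after a translation.
For $\theta\in U$ there is a Borel set $E$ with $\nu_\theta(E)>0$ and $\nu_\theta|_E\ll\eta$.
By L\'evy's zero-one law there is a finite word of batches $w=(w_0,\dots,w_{k-1})$ with
\[
\Prob(X_\theta\in E\mid B_j=w_j\text{ for }j<k)>1-\varepsilon.
\]
The conditional law of $X_\theta$ is at most $N^k\nu_\theta$, so its $\eta$-absolutely continuous part has mass greater than $1-\varepsilon$.
By \eqref{eq:X}, this conditional law is the image under $S^k$ of
\[
\mu_\theta:=\text{law of }X_\theta+c(\theta),\qquad c:=S^{-k}(I-S)\sum_{j<k}S^jG_{w_j}.
\]
Let $\eta'$ be the image of $\eta$ under $S^{-k}$.
Then $\mu_\theta\ge h_\theta\eta'$ for some $h_\theta\ge0$ with $\int h_\theta\,\dd\eta'>1-\varepsilon$.

There are countably many words and each space $L^1(\eta')$ is separable.
So there is $U'\subset U$ of positive outer measure on which $w$ is the same and the functions $h_\theta$ are within $\varepsilon$ of each other in $L^1(\eta')$.
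From now on $w$ and $c$ are fixed, and $\mu_\theta$ is defined for all $\theta\in\Omega$ by the formula above.
Choose $\theta_0\in U'$ such that every neighborhood of $\theta_0$ meets $U'$ in positive outer measure.
We have
\begin{equation}\label{eq:close}
\TV(\mu_\tau,\mu_{\theta_0})\le2\varepsilon
\end{equation}
for $\tau\in U'$.
Since $\tau\mapsto\mu_\tau$ is weakly continuous and $\TV$ is weakly lower semicontinuous, \eqref{eq:close} extends to $\overline{U'}\cap\Omega$.

\emph{Step 2:} We show that $r$ momentum steps can reach every direction in $V_{\theta_0}$.
Let $B_0^*,\dots,B_{r-1}^*$ list every batch twice in a row.
Put $J_B=D(G_B+c)(\theta_0)$ and $V'=\sum_{j<r}S^j\operatorname{ran}J_{B_j^*}$.
As $S^2$ is a linear combination of $I$ and $S$, the invertible map $S$ sends $\operatorname{ran}J_B+S\operatorname{ran}J_B$ onto itself.
Thus $V'$ is $S$-invariant and contains every $\operatorname{ran}J_B$.

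Let $z\in\R^P$ and $d_B=DG_B(\theta_0)z$.
Then $d_B-d_{B'}=(J_B-J_{B'})z\in V'$ for all $B,B'$.
Therefore, modulo $V'$,
\[
0\equiv J_Bz\equiv d_B+S^{-k}(I-S)\sum_{j<k}S^jd_B=S^{-k}d_B.
\]
So $d_B\in V'$, and hence $V_{\theta_0}\subset V'=(I-S)V'$.
It follows that the $C^1$ map
\[
\Psi(\tau_0,\dots,\tau_{r-1})=\pr_{\theta_0}(I-S)\sum_{j<r}S^j(G_{B_j^*}+c)(\tau_j)\ \in V_{\theta_0}
\]
has a surjective derivative on $O^r$, for some small open ball $O\subset\Omega$ around $\theta_0$.

\emph{Step 3:} We derive a contradiction.
Let $M_\tau$ be the Markov kernel $m\mapsto Sm+(I-S)(G_B+c)(\tau)$ with a uniform batch $B$.
It preserves $\mu_\tau$.
By \eqref{eq:close}, $\TV(\mu_{\theta_0}M_\tau,\mu_{\theta_0})\le4\varepsilon$ for all $\tau\in\overline{U'}\cap O$, and this Borel set has positive measure.
Draw $\tau_0,\dots,\tau_{r-1}$ uniformly from it, draw $m\sim\mu_{\theta_0}$, and draw uniform batches $B_j$, all independently.
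By telescoping, the law of
\[
Y=S^rm+(I-S)\sum_{j<r}S^j(G_{B_j}+c)(\tau_j)
\]
is within $4r\varepsilon$ of $\mu_{\theta_0}$ in total variation.

With probability $N^{-r}$ we have $B_j=B_j^*$ for all $j<r$.
Given this event and $m$, the vector $\pr_{\theta_0}Y$ has a density on $V_{\theta_0}$, because preimages of null sets under a submersion are null.
But $\theta_0$ is thin, so the projection of $\mu_{\theta_0}$ is carried by a null set.
The distance is therefore at least $N^{-r}>4r\varepsilon$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:criterion}}

Differentiation of measures shows that $\Oac$ is Borel and gives a jointly measurable version of $f_\theta(m)$.
Put $f(\theta,m)=p_\lambda(\theta)f_\theta(m)$.
With the stated correction term the chain neither enters nor leaves $\Omega\setminus\Oac$, and it makes no move inside this set.
On $\Oac$ the law $F$ has density $f$, and
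\[
f(\theta,m)q(\tau|\theta,m)\alpha(\tau|\theta,m)=\big(f(\theta,m)q(\tau|\theta,m)\big)\wedge\big(f(\tau,m)q(\theta|\tau,m)\big)
\]
is symmetric in $\theta$ and $\tau$.
As in \citet{bieringer2023}, both steps therefore preserve $F$.
The acceptance rate is the integral of the last display, which is positive if $q>0$ and $\int f>0$.
For the proposal $\tau=\theta+\sigma\xi$ with standard normal $\xi$, it equals
\[
\E\iint f(\theta,m)\wedge f(\theta+\sigma\xi,m)\,\dd\theta\,\dd m.
\]
By continuity of translation in $L^1$, this tends to $\int f=\Pi(\Oac)$ as $\sigma\to0$.

For the upper bound, let $(q,\alpha)$ be exact and start the chain in $F$.
Let $\eta$ be the $m$-marginal of $F$, and let $F_{\mathrm{acc}}$ be the law of $(\tau,m)$ restricted to the event of acceptance.
Exactness gives $F_{\mathrm{acc}}\le F$.
Since $\tau$ has a conditional density given $m$, we also have $F_{\mathrm{acc}}\ll\Leb\otimes\eta$.
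By Lemma~\ref{lem:singular}, $F_{\mathrm{acc}}$ vanishes on $\Omega'\times\R^{2P}$ for every Borel set $\Omega'$ of thin points.
Hence, for arbitrary losses,
\begin{equation}\label{eq:thin}
\acc\le1-\Pi(\Omega').
\end{equation}

Each $\nu_\theta$ is either absolutely continuous or singular, by the usual argument for laws of pure type \citep[cf.][]{jessen1935}.
Indeed, the momentum step is a mixture of affine bijections, so it preserves each part of the Lebesgue decomposition of $\nu_\theta$, and its stationary law is unique.
For non-degenerate losses almost every $\theta\notin\Oac$ is therefore thin, and \eqref{eq:thin} gives $\acc\le\Pi(\Oac)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) The matrix $S$ is symmetric and preserves $V_\theta$, so it commutes with $\pr_\theta$.
By \eqref{eq:X}, the compact set $K$ of possible values of $\pr_\theta X_\theta$ is a union of $N$ translates of $SK$.
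Its volume in $V_\theta$ thus satisfies $\operatorname{vol}K\le N\det(S|_{V_\theta})\operatorname{vol}K$.
Under \eqref{eq:sub} this forces $\operatorname{vol}K=0$.
So almost every point is thin, and \eqref{eq:thin} gives $\acc=0$.

(ii) Let $\psi\colon\R^{2P}\to(0,1]$ be continuous and let $0<\varepsilon<1/\Leb(\Omega)$.
Consider the proposal that has density $\varepsilon\psi(m)$ on $\Omega$ and spreads its remaining mass over a ball outside $\Omega$.
For $\tau\in\Omega$, \eqref{eq:alpha} becomes $\alpha=1\wedge(Cp_\lambda(\tau)/p_\lambda(\theta))$.
This function is continuous and does not depend on $\varepsilon$ or $\psi$.

Let $F_\varepsilon$ be the law of the state after the momentum step in a stationary chain with marginal $\Pi$.
The parameter step preserves this marginal, so for bounded continuous $h$,
\begin{equation}\label{eq:flux}
\int\psi(m)\int_\Omega\alpha(\tau|\theta,m)\big(h(\tau)-h(\theta)\big)\,\dd\tau\,F_\varepsilon(\dd\theta,\dd m)=0.
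\end{equation}
The gradients are bounded, so the stationary momenta lie in a fixed compact set.
With probability at least $1-k\varepsilon\Leb(\Omega)$ the parameter does not move during $k$ iterations.
On this event the momenta agree with the first $k$ terms of \eqref{eq:X}, formed from the last $k$ batches, up to an error $O((\beta_1\vee\beta_2)^k)$.
Letting $\varepsilon\to0$ and then $k\to\infty$ shows that $F_\varepsilon\to F$ weakly.

Thus \eqref{eq:flux} holds with $F$ in place of $F_\varepsilon$, for all $\psi$ and $h$.
The products $\psi(m)h(\theta)$ determine measures, so $\alpha$ and a proposal with constant density on $\Omega$ form an exact pair.
By (i), $\alpha=0$ almost everywhere with respect to $F\otimes\Leb$.
Continuity in $\tau$ gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We use three known results.
\begin{enumerate}
\item[(a)] \citep[Corollary~1.7]{hochman2015}. Consider $N$ similarities of $\R^k$ with common ratio $\beta\in(0,1)$, algebraic coefficients and no common fixed point. Suppose that their orthogonal parts act irreducibly and that distinct words of equal length give distinct compositions. Then the self-similar measure with equal weights has dimension $\min\{k,\log N/\log(1/\beta)\}$. By \citet{feng2009}, this is also its local dimension at almost every point.
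\item[(b)] \citep{warren1968,alon1995}. If $M\ge k$, then $M$ real polynomials of degree at most $2$ in $k$ variables have at most $(16eM/k)^k$ sign patterns in $\{-,0,+\}^M$.
\item[(c)] \citep[Theorem~2.12]{mattila1995}. A finite measure $\nu$ on $\R^k$ has a density if $\liminf_{r\to0}r^{-k}\nu(x+[-r,r]^k)<\infty$ for $\nu$-almost every $x$.
\end{enumerate}

For a sequence of batches $\omega=(B_j)$, with indicator vectors $\1_{B_j}\in\R^n$, put
\[
W=\sum_{j\ge0}\beta_1^j\1_{B_j},\qquad A=\sum_{j\ge0}\beta_2^j\1_{B_j}\1_{B_j}^\top.
\]
Let $z_1,\dots,z_P\in\R^n$ be the rows of the gradient matrix $\Gamma$.
Up to scaling and reordering of coordinates, the vector \eqref{eq:X} is
\[
Y_\Gamma(\omega)=\big(z_i^\top W,\ z_i^\top Az_i\big)_{i\le P}.
\]
We follow the transversality method in the form given by \citet{peres1996} and average over $\Gamma$.
For two independent sequences we need that $W-W'$ is rarely small and that $A-A'$ is rarely close to a matrix of low rank.
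The second statement is the main work.

Write $H=\log N$. By \eqref{eq:range},
\begin{equation}\label{eq:H}
n/b\ge150\log n\ge2000,\qquad H\ge b\log(n/b)\ge7.5\,b.
\end{equation}
The proof has five steps.

\emph{Step 1:} We show that the law of $W$ has local dimension $d=\min\{n-1,H/\log(1/\beta_1)\}$ almost everywhere.
We use symmetry to make the system irreducible, as \citet[Theorem~1.16]{hochman2015} does for fat Sierpinski gaskets.

Let $e_B=\1_B-\frac bn(1,\dots,1)^\top$.
The law $\mu$ of $\sum_j\beta_1^je_{B_j}$ is a translate of the law of $W$.
It lives on the hyperplane of vectors with coordinate sum zero and is invariant under permutations of the coordinates.
Assign to each batch a permutation $O_B$, in such a way that these permutations generate the symmetric group.
Then $\mu$ is the self-similar measure with equal weights for the maps $\phi_B(x)=\beta_1O_Bx+e_B$.
The symmetric group acts irreducibly on the hyperplane, and the coefficients are algebraic in an algebraic orthonormal basis.
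There is no common fixed point, because $\mu$ is not a point mass.

Finally,
\[
\phi_{B_0}\circ\dots\circ\phi_{B_{k-1}}(0)=\sum_{j<k}\beta_1^je_{\hat B_j},\qquad\hat B_j=O_{B_0}\cdots O_{B_{j-1}}B_j.
\]
A non-zero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$.
So this vector determines all $\hat B_j$, and then inductively all $B_j$.
Hence (a) applies.

Since $n-1>2P$, $\beta_1\le\beta_2$ and $H>P\log(1/(\beta_1\beta_2))$, we can fix $d'<d$ and $\varepsilon\in(0,0.01)$ with
\begin{equation}\label{eq:margin}
d'\log\frac1{\beta_1}>P\log\frac1{\beta_1\beta_2}+2\varepsilon H.
\end{equation}

\emph{Step 2:} We introduce windows of batches in which few pairs of data points occur twice.
Let $t$ be the largest integer with $tP\log(1/\beta_2)<H/2$.
Then $t\ge1$, because $\beta_1\le\beta_2$, and $\beta:=\beta_2^t$ satisfies
\begin{equation}\label{eq:beta}
H/4\le P\log(1/\beta)<H/2.
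\end{equation}
Put
\[
J=10\Big\lceil\frac{1.2\,n\log n}b\Big\rceil,\qquad\delta=\frac{2\beta^J}{1-\beta},\qquad\text{so that}\quad12\,n\log n\le Jb\le12.5\,n\log n.
\]
By \eqref{eq:H}, \eqref{eq:beta} and $P\le n/2$, we have $\log(1/\beta)\ge3.75\,b/n$.
Hence $\beta^{J/10}\le n^{-4}$ and $1-\beta\ge1/n$, which gives $2\delta<\beta^{0.9J}(1-\beta)$.
Consequently,
\begin{equation}\label{eq:separated}
\text{the numbers $0$ and $\beta^k$, $0\le k<0.9J$, are more than $2\delta$ apart.}
\end{equation}

A \emph{window} is a sequence of batches $\tilde B_0,\dots,\tilde B_{J-1}$.
An \emph{incidence} is a pair $(i,k)$ with $i\in\tilde B_k$.
It is \emph{hidden} if at least half of the $b-1$ pairs $\{i,j\}\subset\tilde B_k$ also lie in another batch of the window.
The window is \emph{good} if at most $Jb/100$ of its $Jb$ incidences are hidden, and \emph{bad} otherwise.

Let the batches be independent and uniform, and condition on $i\in\tilde B_k$.
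The number of other batches containing $i$ is binomial with mean at most $12.5\log n$.
By Chernoff's bound it exceeds $25\log n$ with probability at most $n^{-4}$.
If it does not, these batches cover at most a fraction $\varrho=25\,b\log n/n$ of the indices other than $i$.
A union bound over subsets of the $b-1$ remaining members of $\tilde B_k$ then bounds the probability that $(i,k)$ is hidden by
\[
2^{b-1}\varrho^{(b-1)/2}=(4\varrho)^{(b-1)/2}\le\min\{2/3,\ 0.0014\,b\}^{(b-1)/2}.
\]
The right side is at most $0.0098^2$ for $5\le b\le7$, at most $0.07^{3.5}$ for $8\le b\le49$, and at most $(2/3)^{24.5}$ for $b\ge50$.
In total, an incidence is hidden with probability at most $10^{-4}$.
By Markov's inequality, a window is bad with probability $p_0\le0.01$.

\emph{Step 3:} We bound the probability that one window produces a matrix of almost low rank.
Say that a window \emph{fits} a symmetric matrix $R$ if there is a symmetric $Z$ of rank at most $4$ such that every entry of
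\[
R+\sum_{k<J}\beta^k\1_{\tilde B_k}\1_{\tilde B_k}^\top-Z
\]
has modulus at most $\delta$.
We claim that for every $R$,
\begin{equation}\label{eq:window}
\Prob(\text{the window is good and fits }R)\le e^{-0.55HJ}.
\end{equation}

We count such windows through the sign patterns of low-rank matrices, an idea that goes back to \citet{alon1985}.
Given $Z$, assign to a pair $\{i,j\}$ with $i\ne j$ the \emph{label} $k<0.9J$ if $|Z_{ij}-R_{ij}-\beta^k|\le\delta$.
By \eqref{eq:separated}, each pair has at most one label.
Write $Z=\sum_{a=1}^4\pm u_au_a^\top$.
For each of the $16$ choices of signs, the labeling is determined by the signs of at most $Jn^2$ quadratic polynomials in the $4n$ entries of the $u_a$.
By (b), the number of labelings is at most
\[
16(4eJn)^{4n}\le n^{12n}\le e^{Jb}.
\]

Suppose that a window fits $R$ by means of $Z$.
By \eqref{eq:separated}, a pair that lies in no batch has no label.
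So at most $Jb(b-1)/2$ pairs are labeled.
The set
\[
U=\{(i,k):\ i\text{ belongs to at least }(b-1)/2\text{ pairs with label }k\}
\]
depends only on the labeling, and it follows that $|U|\le2Jb$.
A pair that lies only in $\tilde B_k$, with $k<0.9J$, has label $k$.
Hence every incidence $(i,k)$ with $k<0.9J$ that is not hidden belongs to $U$.

A good window that fits $R$ is therefore determined by a labeling, a subset of $U$, its set of hidden incidences, and its last $J/10$ batches.
The hidden incidences are at most $Jb/100$ out of $Jn$ possible ones.
By \eqref{eq:H}, this leaves at most $(100en/b)^{Jb/100}\le e^{0.02HJ}$ choices for them.
Using \eqref{eq:H} once more, the number of good windows that fit $R$ is at most
\[
e^{Jb}\cdot4^{Jb}\cdot e^{0.02HJ}\cdot e^{0.1HJ}\le e^{0.45HJ}.
\]
There are $e^{HJ}$ windows in all, which proves \eqref{eq:window}.

\emph{Step 4:} We combine the windows into an energy estimate.
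Let $\omega'=(B_i')$ be an independent copy of $\omega$, with associated $W'$ and $A'$.
We write $\Prob'$ and $\E'$ for integration over $\omega'$ only.
Put $T=tJ$.
For $j\ge0$, the $j$-th window of $\omega'$ is $(B'_{jT+tk})_{0\le k<J}$.
Let $\mathcal G_K$ be the event that, for every $j$, the number of bad windows among the first $j$ differs from $p_0j$ by at most $\varepsilon j+K$.
By the strong law of large numbers, $\Prob'(\mathcal G_K)\uparrow1$ as $K\to\infty$.

Let $s_5$ denote the fifth largest singular value.
We claim that for every $K$ and almost every $\omega$,
\begin{equation}\label{eq:energy}
\E'\big[\1_{\mathcal G_K}\,|W-W'|^{-P}\,s_5(A-A')^{-P}\big]<\infty.
\end{equation}
Fix $\omega$ such that the local dimension at $W$ is $d$.
Below, the constants in $\lesssim$ do not depend on $k$, $l$ or $\omega'$.
With $c_0=\sqrt n/(1-\beta_1)$, define for $k\ge0$ and $l\ge1$
\[
\mathcal E_{k,0}=\mathcal G_K\cap\{|W-W'|\le c_0\beta_1^{kT}\},\qquad\mathcal E_{k,l}=\mathcal E_{k,0}\cap\{s_5(A-A')\le\beta_2^{(k+l)T}\}.
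\]
Let $\mathcal F_j$ be generated by the $B_i'$ with $i<jT$ or $t\nmid i$.
The $j$-th window is independent of $\mathcal F_j$ and is $\mathcal F_{j+1}$-measurable.
The event
\[
\mathcal A_k=\Big\{\Big|W-\sum_{i<kT}\beta_1^i\1_{B_i'}\Big|\le2c_0\beta_1^{kT}\Big\}\in\mathcal F_k
\]
contains $\mathcal E_{k,0}$ and implies $|W-W'|\le3c_0\beta_1^{kT}$.
So Step~1 gives $\Prob'(\mathcal A_k)\lesssim\beta_1^{kTd'}$.

Since $\beta_2^T=\beta^J$, we can write
\[
\beta^{-jJ}(A'-A)=R_j+\sum_{i\ge0}\beta^i\1_{B'_{jT+ti}}\1_{B'_{jT+ti}}^\top
\]
with a symmetric $\mathcal F_j$-measurable matrix $R_j$.
The terms with $i\ge J$ contribute at most $\beta^J/(1-\beta)$ to each entry.
On $\mathcal E_{k,l}$ and for $k\le j<k+l$, the left side is within $\beta^J$ of a symmetric matrix of rank at most $4$, in operator norm and hence entrywise.
So the $j$-th window fits $R_j$.

On $\mathcal G_K$, at least $0.98l-2\varepsilon k-2K$ of these $l$ windows are good.
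We sum over the at most $2^l$ possible sets of good windows and apply \eqref{eq:window} conditionally on each $\mathcal F_j$ in turn.
For all $k,l\ge0$ this yields
\[
\Prob'(\mathcal E_{k,l})\le\Prob'(\mathcal A_k)\,2^le^{-0.55HJ(0.98l-2\varepsilon k-2K)}\lesssim\beta_1^{kTd'}e^{2\varepsilon HTk}e^{-HJl/2}.
\]
We always have $|W-W'|\le c_0$.
Considering the largest $k$, and then the largest $l$, for which $\mathcal E_{k,l}$ occurs shows that
\[
\1_{\mathcal G_K}|W-W'|^{-P}s_5(A-A')^{-P}\lesssim\sum_{k,l\ge0}\beta_1^{-kTP}\beta_2^{-(k+l)TP}\1_{\mathcal E_{k,l}}.
\]
If there is no largest $k$ or $l$, the right side is infinite.
Up to a constant, the expectation in \eqref{eq:energy} is thus at most
\[
\sum_{k\ge0}\Big((\beta_1\beta_2)^{-P}\beta_1^{d'}e^{2\varepsilon H}\Big)^{kT}\ \sum_{l\ge0}\Big(\beta^{-P}e^{-H/2}\Big)^{lJ}.
\]
The first series converges by \eqref{eq:margin} and the second by \eqref{eq:beta}.

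\emph{Step 5:} We average over $\Gamma$.
Let $z\sim\mathcal N(0,I_n)$, let $v\ne0$, and let $E$ be symmetric with $s_5(E)>0$.
Given $z^\top v$, the variable $z^\top Ez$ is a quadratic polynomial in a standard normal vector on $v^\perp$.
Its quadratic part is the compression of $E$ to $v^\perp$.
This compression differs from $E$ by a matrix of rank at most $2$, so it has three eigenvalues of modulus at least $s_5(E)$.

For a standard normal variable $\xi$ and real $a,a',x$, we have $|\E e^{\mathrm ix(a\xi^2+a'\xi)}|\le(1+4a^2x^2)^{-1/4}$.
After diagonalization, the conditional characteristic function of $z^\top Ez$ is therefore bounded in modulus by $(1+4s_5(E)^2x^2)^{-3/4}$.
By Fourier inversion, the conditional density is at most a constant times $1/s_5(E)$.
Hence, with an absolute constant $c_1$,
\[
\Prob\big(|z^\top v|\le r,\ |z^\top Ez|\le r\big)\le\frac{c_1r^2}{|v|\,s_5(E)}.
\]

Let $\Gamma$ have independent standard normal entries.
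We apply the last bound to each row, with $v=W-W'$ and $E=A-A'$.
By Fatou's lemma, Fubini's theorem and \eqref{eq:energy}, for almost every $\omega$,
\[
\E_\Gamma\Big[\liminf_{r\to0}r^{-2P}\,\Prob'\big(\mathcal G_K\cap\{|Y_\Gamma(\omega)-Y_\Gamma(\omega')|_\infty\le r\}\big)\Big]<\infty.
\]
So for almost every $\Gamma$, the lower limit is finite for almost every $\omega$ and all $K\in\mathbb N$.
By (c), the image of $\Prob'|_{\mathcal G_K}$ under $Y_\Gamma$ has a density.
Letting $K\to\infty$ shows that the law of $Y_\Gamma$ has a density.

For random data as in the theorem, each $\theta$ lies in $\Oac$ almost surely.
Fubini's theorem gives $\Pi(\Oac)=1$ almost surely, and Theorem~\ref{thm:criterion} gives $\acc=1$.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

Let $\eta^\rho$ be the $m$-marginal of $F^\rho$, and put $Q^\rho=(2\pi\sigma^2)^{-P/2}\Leb|_\Omega\otimes\eta^\rho$.
The law of $(\tau,m)$ restricted to acceptance is dominated by both $F^\rho$ and $Q^\rho$.
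Hence, for every measurable $\chi$ with values in $[0,1]$,
\begin{equation}\label{eq:test}
\acc_{\rho,\sigma}\le\int(1-\chi)\,\dd F^\rho+\int\chi\,\dd Q^\rho.
\end{equation}

(i) Under \eqref{eq:sub} almost every point is thin, so $F$ and $Q^0$ are mutually singular by Lemma~\ref{lem:singular}.
At $\rho=0$ the right side of \eqref{eq:test} can thus be made arbitrarily small with a continuous $\chi$.
The claim follows because $F^\rho\to F$ and $Q^\rho\to Q^0$ weakly.

(ii) Let $k$ be the smallest integer with $\beta_1^k\le s/\bar g$.
Then $\beta_1^k\le1/2$ and $N^k\le N(\bar g/s)^D$.
For a word $w$ of $k$ batches put $\Psi_w=(1-\beta_1)\sum_{j<k}\beta_1^jg_{w_j}$.
Let $\chi$ be the indicator of the set of $(\theta,m)$ with $|m_1-\Psi_w(\theta)|\le3s\sqrt P$ for some $w$.

The terms with $j\ge k$ in \eqref{eq:X} contribute at most $s\sqrt P$ to $m_1$.
The added noise has norm greater than $2s\sqrt P$ with probability at most $e^{-P/2}$.
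This bounds the first term in \eqref{eq:test}.

By strong convexity, $|\Psi_w(\theta)-\Psi_w(\tau)|\ge\frac\kappa2|\theta-\tau|$.
For fixed $w$ and $m$, the admissible parameters therefore occupy at most the volume of a ball of radius $6s\sqrt P/\kappa$.
This volume is at most $(2\pi e)^{P/2}(6s/\kappa)^P$.
The second term in \eqref{eq:test} is thus at most $N^k(6\sqrt e\,s/(\kappa\sigma))^P$, and $6\sqrt e<10$.\qed

\subsection{Proof of Corollary~\ref{cor:regression}}

Fix $\theta$ and put $r_i=x_i^\top\theta-y_i$.
The pair $(x_i,r_i)$ has a density, and hence so does $\nabla\ell_i(\theta)=r_ix_i$.
Thus $\Gamma(\theta)$ has a density, and Theorem~\ref{thm:sharp} gives the second case.

For the first case we check non-degeneracy.
Almost surely, $x_3,\dots,x_n$ span $\R^P$ and $v=\nabla\ell_1(\theta)-\nabla\ell_2(\theta)$ has no zero entry.
Let $(a,c)\in\R^{2P}$ be orthogonal to $V_\theta$, and write $\odot$ for the entrywise product.
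Then $\sum_{i\in B}x_ix_i^\top(a+2c\odot g_B)=0$ for every $B$.
The summands $x_ix_i^\top$ are positive semidefinite, so
\[
x_i^\top(a+2c\odot g_B)=0\qquad\text{whenever }i\in B.
\]
For $i\ge3$, compare a batch that contains $1$ and $i$ but not $2$ with the batch in which $1$ is replaced by $2$.
This gives $x_i^\top(c\odot v)=0$ for all $i\ge3$.
Hence $c=0$, and then $a=0$.
By Fubini's theorem the losses are almost surely non-degenerate, and Theorem~\ref{thm:lower} applies.\qed

\end{document}
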